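# Splitting Free Variables in the Least-Squares Phase I Algorithm: Exponential Runs on Square Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least-squares Phase I algorithm of Leichner, Dantzig and Davis can treat a free variable directly, or it can split the variable into two nonnegative ones. We show that this choice can change the iteration count exponentially, in either direction, even when only one variable is free.

Splitting can be expensive even on a nonsingular system of $m$ equations in $m$ free variables. We construct such systems that the direct treatment solves with $m$ column selections. After splitting, they require $2^m-1$ selections under the Lawson–Hanson rule, which is the largest possible number, and $2^{m-2}+1$ under the rule of Leichner, Dantzig and Davis. For infinitely many $m$, other systems require at least $3^{m/4}-1$ selections under a whole family of greedy rules, or $2^{\Omega(\sqrt m)}$ with high probability under uniformly random selection. The last bound carries over to Wolfe's method, where it raises the known exponent for random insertion from $1/4$ to $1/2$. All bounds assume exact arithmetic and an empty starting basis, and are stated in terms of dimension rather than encoding length.

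## 1 Introduction

A free variable in a linear program is customarily written as the difference of two nonnegative variables. Leichner, Dantzig and Davis [7, Section 2.9] give a variation of their least-squares Phase I algorithm that avoids the extra columns, and present it as a way of implementing this substitution. They test only that variation, regarding it as the more efficient one whenever free variables occur [7, Section 3.1].

The two procedures differ in one respect. When the weight of a free variable passes through zero, the direct version lets it continue. The split version drops the column, and must later select its negative. We ask how much this difference can cost. The cleanest case is a square nonsingular system with all variables free. Such a system has no inequalities at all, and for almost every right-hand side the direct version solves it with $m$ selections. We find that the split version can visit every one of the $2^m$ subsets of the variables.

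The algorithm is closely related to the nonnegative least-squares algorithm of Lawson and Hanson [6] and to Wolfe's method [11]. De Loera, Haddock and Rademacher [1] gave the first exponential example for Wolfe's method. Disser and Mosis [2] recently showed that it can simulate the simplex method. They deduced an exponential example for the Lawson–Hanson algorithm, and a lower bound of $2^{\tilde\Omega(\nu^{1/4})}$ for uniformly random insertion on $\nu$ points. Their instances encode linear programs that are hard for the simplex method. Our square instances encode only linear equations, and yet they give the larger bound $2^{\Omega(\sqrt\nu)}$ for random insertion.

Section 2 determines the exact worst case under the Lawson–Hanson rule, and the worst case within a factor of four under the rule of [7]. It then shows that one free variable suffices to make either version exponentially slower than the other.

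Section 3 asks whether a different selection rule repairs the split version. It treats a family of denominators in the selection rule, then random selection, and ends with a discussion of related work. Section 4 gives conclusions and open questions.

## 2 Splitting Free Variables

### 2.1 The Problem

We seek a solution of

$$Ax=b, \tag{2-1}$$

where each variable is either nonnegative or free. We write $A_j$ for the $j$th column, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones.

When all variables are nonnegative, the algorithm of [7] keeps a *basis* $B$ of independent columns whose least-squares weights are positive. Let $v$ be the projection of $b$ on their span, and let $u=b-v$. Starting with $B$ empty, the algorithm proceeds as follows.

1. Call a column *eligible* if its *correlation* $A_j^Tu$ is positive. If no column is eligible, stop. Otherwise select an eligible column and add it to $B$ with weight zero.
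2. Compute the least-squares weights $y$ of $B$. If $y>0$, accept them and go to Step 1. Otherwise move the weights along the segment to $y$ as far as nonnegativity allows, drop every column of weight zero, and repeat Step 2.

We count *selections*. An *iteration* means one selection together with the passes through Step 2 that follow it. (In [7] the additional passes are counted too, which can only increase our lower bounds.)

The *correlation rule* maximizes $A_j^Tu$. It is the rule of [6], and on unit columns it is the no-denominator rule of [7]. The *two-variable rule* is the main rule of [7]. It assumes unit columns, makes its first selection by correlation, and afterwards maximizes

$$\frac{A_j^Tu}{\big(v^Tv-(A_j^Tv)^2\big)^{1/2}}. \tag{2-2}$$

Neither rule is affected by the length of $b$, so we do not normalize $b$.

The *split version* applies this algorithm after replacing each free column by the pair $A_j,-A_j$. The *direct version* uses $|A_j^Tu|$ as the correlation of a free column and puts no sign restriction on its weight. It drops such a column only if its least-squares weight is exactly zero.

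### 2.2 Preliminaries

By a *square system* we mean (2-1) with $A$ nonsingular of order $m$ and all variables free. For a set $N$ of nonbasic variables, let $x(N)$ minimize $\|b-Ax\|$ subject to $x_N=0$, and put $u(N)=b-Ax(N)$. If $B$ consists of the columns outside $N$, then for $s\in N$,

$$x_s(N\setminus\{s\})=\frac{A_s^Tu(N)}{\operatorname{dist}(A_s,\operatorname{span}B)^2}. \tag{2-3}$$

The split version never has both $A_j$ and $-A_j$ in its basis. Its state between iterations is therefore described by $N$.

**Fact 2.1**
*On a square system, let an iteration of the split version start at $N$, select variable $s$, and pass through the nonbasic sets $N\setminus\{s\}=N_0\subset N_1\subset\dots\subset N_r=N'$. Then*

(a) *$s\notin N'$ and $\|u(N')\|<\|u(N)\|$;*

(b) *a variable that is basic at both $N$ and $N'$ has the same sign at both;*

(c) *if $j\in N_{i+1}\setminus N_i$, then $x_j(N_i)\,x_j(N)\le0$.*

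Proof: By (2-3), the incoming signed column has positive least-squares weight. The first pass thus makes a nonzero move and reduces the residual, and no later pass increases it. Since $x(N)$ is optimal among vectors that vanish on $N$, variable $s$ cannot return to zero. This proves (a). Part (b) holds because a surviving signed column has positive weight. Part (c) holds because a positive weight can reach zero only by moving toward a nonpositive one. □

**Corollary 2.2**
*On a square system, the split version makes at most $2^m-1$ selections under any rule. The direct version makes exactly $m$, provided that no least-squares weight it computes is zero and that $A^{-1}b$ has no zero entry.*

Proof: By Fact 2.1(a), no set $N$ occurs twice. Under the stated proviso the direct version drops nothing, and it cannot stop until every variable is basic. □

The proviso holds for all the square systems constructed below.

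### 2.3 A Binary Counter

Define the $m\times m$ matrix $C$ by

$$C_{ij}=6^{m-j}M_{ij},\qquad M_{ij}=\begin{cases}2,&i<j,\\ 1,&i=j,\\ 0,&i>j.\end{cases} \tag{2-4}$$

The matrix $M$ is the one used by Murty [9] for complementary pivot methods.

**Theorem 2.3**
*On the square system $Cx=\mathbf 1$, the split version with the correlation rule makes exactly $2^m-1$ selections. The maximizer at each selection is unique.*

Proof: Put $z_j=6^{m-j}x_j$ and $\rho_i=1-2\sum_{j>i}z_j$. Then $\rho_m=1$, $\rho_{i-1}=\rho_i-2z_i$, and the residual of row $i$ is $\rho_i-z_i$.

Fix a basic set $S$. Given $\rho_i$, the smallest attainable sum of squares in rows $1,\dots,i$ has the form $g_i\rho_i^2$, with $g_0=0$. If $i\notin S$, then

$$\rho_{i-1}=\rho_i,\qquad g_i=1+g_{i-1}.$$

If $i\in S$, we minimize $(\rho_i-z_i)^2+g_{i-1}(\rho_i-2z_i)^2$ and find

$$z_i=\frac{1+2g_{i-1}}{1+4g_{i-1}}\,\rho_i,\qquad \rho_{i-1}=\frac{-\rho_i}{1+4g_{i-1}},\qquad g_i=\frac{g_{i-1}}{1+4g_{i-1}}. \tag{2-5}$$

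Thus the basic weights are nonzero, and they alternate in sign, with the highest-indexed one positive. Differentiating the same expression at $z_i=0$ gives

$$M_i^Tu=(1+2g_{i-1})\rho_{i-1}\qquad(i\notin S).$$

Let $j$ be the lowest nonbasic index, and put $\gamma_i=(1+4g_i)|\rho_i|$. Both recurrences give $\gamma_i\le5\gamma_{i-1}$. Since $g_{j-1}=0$, every nonbasic $i>j$ satisfies

$$|M_i^Tu|\le\gamma_{i-1}\le5^{i-j}\gamma_{j-1}=5^{i-j}|M_j^Tu|.$$

The scaling in (2-4) therefore makes $j$ the unique choice.

Adding $j$ leaves the signs of the higher variables unchanged. At both ends of the first segment in Step 2, and hence along all of it, we have $z_i=(-1)^{j-1-i}\rho_{j-1}$ for $i<j$. By (2-5), $\rho_{j-1}$ has opposite signs at the two ends. Variables $1,\dots,j-1$ therefore reach zero together and are dropped. The remaining least-squares weights have the required signs, and the iteration ends.

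Each iteration thus increases $\sum_{i\in S}2^{i-1}$ by exactly one. □

This example drops many columns at once. Theorem 3.4 will show that exponential runs do not depend on exact ties.

### 2.4 Columns of Unit Length

Two extra rows allow unit columns to reproduce the scaling in (2-4).

**Fact 2.4**
*Consider a problem with nonzero columns and a run of either version under the correlation rule, with a unique maximizer at every selection. There is a problem with unit columns, two more rows and two more variables, on which both rules make two initial selections and then copy that run. The new variables may be taken to be free or nonnegative.*

Proof: Let the given data be $a_j,b'\in\Re^k$. Multiply all columns by a common factor so that $\|a_j\|<1$. Take the columns

$$A_j=\Big(a_j,\ \sqrt{1-\|a_j\|^2},\ 0\Big),\qquad e_{k+1},\qquad e_{k+2},$$

and the right-hand side $b=(b',\beta,\beta^2)$, with $\beta$ large.

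The first selection is $e_{k+2}$. All remaining denominators in (2-2) are then equal, and $|A_j^Tu|<\beta$ for every old variable. The second selection is therefore $e_{k+1}$.

From then on, the least-squares weights of the old variables and the residual are those of the given problem. The new columns have weights $\beta+O(1)$ and $\beta^2$, so they are never dropped. Finally, $A_j^Tv/\|v\|\to0$ as $\beta\to\infty$. For large $\beta$, the denominators cannot reverse any of the finitely many strict comparisons. □

**Corollary 2.5**
*For every $m\ge3$ there is a square system with unit columns on which the split version makes $2^{m-2}+1$ selections, under both the two-variable rule and the correlation rule.*

Proof: Apply Fact 2.4 to the system of order $m-2$ in Theorem 2.3. □

### 2.5 A Single Free Variable

**Theorem 2.6**
*For every $k\ge1$ there are two feasible problems, each with $k+4$ rows, $2k+5$ unit columns and exactly one free variable, such that under either rule*

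(a) *on the first, the direct version makes $4$ selections and the split version makes $2^k+4$;*

(b) *on the second, the split version makes $5$ selections and the direct version makes $2^k+3$.*

Proof: We give problems with $k+2$ rows for the correlation rule. Fact 2.4, with $\beta$ large enough for both versions, then adds two to each count.

Let $C$ have order $k$ and let $\varepsilon>0$ be small. Take $b=(1,1,\varepsilon\mathbf 1)$, a free column $f$, and the nonnegative columns $g=(2,1,0)$, $c$ and $(0,0,\pm C_j)$. In the two cases, let

$$\text{(a)}\ \ f=(6,0,-6\varepsilon\mathbf 1),\ \ c=(-7,0,0);\qquad\text{(b)}\ \ f=(6,0,0),\ \ c=(-7,0,7\varepsilon\mathbf 1).$$

In both problems, both versions select $f$ and then $g$. The least-squares weights of this pair are $-1/6$ and $1$. The direct version accepts them. The split version drops $f$ and obtains the residual $(-1/5,\,2/5,\,\varepsilon\mathbf 1)$. It then selects $c$, whose correlation is $7/5+O(\varepsilon^2)$, against $6/5+O(\varepsilon^2)$ for $-f$. The weights of $g$ and $c$ are $1$ and $1/7$.

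In (a) we have $b=g-f/6$, so the direct version has finished after two selections. In (b) we have $b=g+c/7$, so the split version has finished after three.

In each case the other version holds two columns that span the first two coordinates, and its residual is $(0,0,\varepsilon\mathbf 1)$. It now follows the run of Theorem 2.3, scaled by $\varepsilon$. Indeed, the winning correlations in that run have order $\varepsilon$, while the unused one of $f,c$ has correlation $O(\varepsilon^2)$. This adds $2^k-1$ selections. □

## 3 Other Column Selection Criteria

The examples of Section 2 exploit a particular way of comparing columns. We now build a counter whose behavior is forced by signs alone. Each of its variables is then replaced by a group of variables that keeps it from entering out of turn.

### 3.1 A Ternary Counter

The vector $z\in\Re^{2n}$ consists of *blocks* $(p_k,q_k)$, $k=1,\dots,n$. Define the affine functions

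$$\rho_n=1,\qquad \rho_{k-1}=3\rho_k-4p_k+2q_k,$$

$$E_k=\rho_k-p_k,\qquad E'_k=2p_k-\rho_k-q_k,\qquad \phi_k=\sum_{l<k}4^{-l}(E_l-E'_l).$$

List the residuals in the order $E_n,E'_n,\dots,E_1,E'_1$. Let $Q(z)$ be the sum of their squares, with weight $\theta^i$ on the $i$th square, where $\theta>0$. For a set $D$ of these variables, let $z(D)$ minimize $Q$ subject to $z_D=0$. For $i\in D$, put $\lambda_i(D)=-\tfrac12\partial_iQ(z(D))$.

We use the following terms, all relative to $D$.

- The *digit* $d_k$ is $0$ if $p_k\in D$. It is $1$ if $p_k\notin D$ and $q_k\in D$, and it is $2$ otherwise.
- The *count* is $c=\sum_kd_k3^{k-1}$.
- The *pending* variable of block $k$ is $p_k$ if $d_k=0$, and $q_k$ if $d_k=1$.
- The *leading block* is the lowest block with $d_k<2$. Its pending variable is the *leader*.
- Let $\sigma_k=(-1)^{d_{k+1}+\dots+d_n}$. The *natural sign* of $p_k$ is $\sigma_k$. That of $q_k$ is $-\sigma_k$ if $d_k=0$, and $\sigma_k$ otherwise.

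The natural sign of a variable depends only on the status of the variables that precede it in the list $p_n,q_n,\dots,p_1,q_1$.

**Fact 3.1**
*For sufficiently small $\theta$, the following hold for every $D$.*

(a) *Each $z_i(D)$ with $i\notin D$, and each $\lambda_i(D)$ with $i\in D$, is nonzero and has the natural sign of $i$.*

(b) *If all digits below block $k$ equal $2$, then $\phi_k(z(D))=0$. Otherwise $\phi_k(z(D))$ is nonzero and has sign $(-1)^c$.*

Proof: In the listed order, the residuals form a triangular system with diagonal entries $-1$. Divide the normal equation of the $i$th variable by $\theta^i$. As $\theta\to0$, we obtain a nonsingular system that sets the $i$th residual to zero for each $i\notin D$. The limiting values in block $k$, as multiples of $\rho_k$, are as follows.

| Variables in $D$ | $d_k$ | $p_k$ | $q_k$ | $\rho_{k-1}$ | $E_k-E'_k$ |
|---|---|---|---|---|---|
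| $p_k,q_k$ | $0$ | $0$ | $0$ | $3$ | $2$ |
| $p_k$ | $0$ | $0$ | $-1$ | $1$ | $1$ |
| $q_k$ | $1$ | $1$ | $0$ | $-1$ | $-1$ |
| neither | $2$ | $1$ | $1$ | $1$ | $0$ |

Thus $\rho_k$ has sign $\sigma_k$, which proves (a) for $z_i$. The statement about $\lambda_i$ follows from (2-3).

If no variable below block $k$ belongs to $D$, the residuals of those blocks can be made zero without affecting the others. They are therefore zero at $z(D)$ for every $\theta$.

Otherwise, let $l<k$ be the leading block. In the limit, its term in $\phi_k$ has sign $(-1)^{d_l}\sigma_l=(-1)^c$ and magnitude at least $4^{-l}|\rho_l|$. Since $|\rho_{l'}|\le|\rho_l|$ for $l'>l$, the other terms total at most $\frac23\,4^{-l}|\rho_l|$ in magnitude. □

Fix such a $\theta$ from now on.

### 3.2 Locks

To each variable $z_i$ we attach a finite set of new variables, called the *pins* of *lock* $i$. Each pin $a$ is given an affine function $\ell_a(z)$ and a coefficient $\kappa_a>0$. Define

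$$F(x)=\min_z\Big\{Q(z)+\sum_a\kappa_a\big(x_a-\ell_a(z)\big)^2\Big\}. \tag{3-1}$$

**Fact 3.2**
*There is a square system, with one variable for each pin, such that $F(x)=\|b-Ax\|^2$. If $\tilde z$ minimizes $Q+\sum_{a\in N}\kappa_a\ell_a^2$, then*

$$x_a(N)=\ell_a(\tilde z)\quad(a\notin N),\qquad A_a^Tu(N)=\kappa_a\ell_a(\tilde z)\quad(a\in N). \tag{3-2}$$

*Moreover, $\|Ax\|^2$ is given by (3-1) with the constant terms removed from the $\ell_a$ and from the residuals in $Q$.*

Proof: The expression in braces is a strictly convex quadratic in $(z,x)$ with minimum zero. Hence so is $F$, as a function of $x$, and a Cholesky factorization supplies $A$ and $b$. Minimizing first over the basic pins gives the first formula in (3-2). The second is $-\frac12\partial F/\partial x_a$. The last assertion follows by taking quadratic parts. □

A lock is *open* if all its pins are basic, and *closed* otherwise. Let $D(N)$ be the set of closed locks. Digits, the count, pending locks, the leader and natural signs at $N$ are those of $D(N)$. A lock is *settled* if it is open or belongs to the leading block. Both of our constructions will have the following property.

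**(H)** *For every $N$, every basic pin of a settled lock has the natural sign of that lock.*

**Fact 3.3**
*Assume (H), and consider an iteration of the split version from $N$ to $N'$ that selects pin $s$.*

(a) *If $s$ is not the only nonbasic pin of a pending lock, then no digit changes and no pin of a settled lock is dropped. The same conclusion holds if the lock of $s$ is not settled and the first pass drops a nonempty set of pins, all from that lock.*

(b) *If $s$ is the only nonbasic pin of the leader, in block $k$, then the count increases by exactly one. Each lock that is pending at $N'$ in a block $l\le k$ was settled at $N$, and its natural sign has been reversed.*

Proof:

(a) Under the first hypothesis $N_0$, and under the second $N_1$, has the same digits as $N$, and no pin of a lock settled at $N$ has yet been dropped. Suppose this is true of $N_i$. The locks settled at $N$ are then settled at $N_i$, with the same natural signs. By (H) and Fact 2.1(c), the next pass drops none of their pins. Closed locks stay closed, so the digits are again unchanged. The claim follows by induction.

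(b) At $N_0$ the leader is open. The same induction applies to the leader and to the open locks preceding it in the list $p_n,q_n,\dots,p_1,q_1$. Their natural signs do not change, so they remain open. In particular, the digits above block $k$ are unchanged.

If the leader is $p_k$, the natural sign of $q_k$ is reversed. Were lock $q_k$ open at $N'$, it would also be open at $N$, and its pins would contradict Fact 2.1(b). Thus $d_k$ increases by exactly one. The same is immediate if the leader is $q_k$.

It follows that $\sigma_{k-1}$ is reversed. Lock $p_{k-1}$ was open, so Fact 2.1(b) forces it to be closed at $N'$. Hence $d_{k-1}$ changes from $2$ to $0$, which leaves $\sigma_{k-2}$ reversed as well. Continuing downward, all lower digits change from $2$ to $0$. □

We call an iteration of type (b) an *advance in block $k$*. Under (H), the solution of the square system has no zero entry. A run therefore starts with count $0$ and ends with count $3^n-1$.

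### 3.3 Arbitrary Denominators

Consider any rule that maximizes $|A_j^Tu|/\delta_j$, where the denominators may depend on the entire history and satisfy

$$\operatorname{dist}(A_j,\operatorname{span}B)\le\delta_j\le\|A_j\|. \tag{3-3}$$

The upper limit gives the correlation rule on normalized columns. The choice $\delta_j=\operatorname{dist}(A_j,\operatorname{span}\{v\})$ gives the two-variable rule. The lower limit selects the column that most reduces the residual of the full unconstrained least-squares problem.

**Theorem 3.4**
*For every $n\ge1$ there is a nonempty open set of square systems of order $m=4n$ on which the split version makes at least $3^n-1$ selections under every rule satisfying (3-3).*

Proof: Give each lock $i$ in block $k$ two pins, both with $\ell_a=z_i$ and $\kappa_a=\varepsilon^{-2k}$. Let $J_i$ be its set of nonbasic pins. For closed locks put $\tilde\lambda_i=|J_i|\varepsilon^{-2k}\tilde z_i$. The conditions defining $\tilde z$ are

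$$\tfrac12\nabla Q(\tilde z)+\sum_{i\in D}\tilde\lambda_ie_i=0,\qquad \tilde z_i=\varepsilon^{2k}\tilde\lambda_i/|J_i|\quad(i\in D),$$

where $D=D(N)$. At $\varepsilon=0$ this linear system is nonsingular, with solution $(z(D),\lambda(D))$. For small $\varepsilon$, Fact 3.1 and (3-2) show that *every* basic pin has its natural sign. In particular, (H) holds. They also show that $|A_a^Tu|$ tends to a positive limit for every nonbasic pin.

By Fact 3.2, a pin $a$ in block $k$ has $\|A_a\|\le\varepsilon^{-k}$. If both pins of its lock are nonbasic, then also

$$\operatorname{dist}(A_a,\operatorname{span}B)^2\ \ge\ \varepsilon^{-2k}\min_t\big((1-t)^2+t^2\big)=\tfrac12\varepsilon^{-2k}.$$

Thus every nonbasic pin in block $k$ has score $\Omega(\varepsilon^k)$, and its score is $O(\varepsilon^k)$ if its partner is also nonbasic. For small $\varepsilon$, no selection is made from a lock above the leading block that has both pins nonbasic.

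We claim that every pending lock other than the leader has both pins nonbasic. This holds initially. While it holds, such locks are never selected, so every iteration falls under Fact 3.3. A lock that becomes pending in an advance has its natural sign reversed. By Fact 2.1(b), neither of its pins can then be basic. This proves the claim.

The count therefore increases by at most one in each iteration. We have used only finitely many strict sign conditions and strict comparisons between the extreme scores allowed by (3-3). These persist for all nearby $(A,b)$. □

### 3.4 Random Selection

We now select uniformly among the eligible columns. A lock can no longer be protected by giving it a low score. Instead, we arrange that the leader opens as soon as each of its pins has been selected once. A pending lock in a higher block will need a long succession of particular selections, and advances below it will undo its progress.

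Let $h=4n$, and index the pins of each lock by $-h,\dots,h$. Put $t_0=0$ and $w_0=1$. For $1\le a\le h$, put

$$t_{\pm a}=\pm K^a,\qquad w_a=(h+1)K^{-a},\qquad w_{-a}=K^{-a}.$$

For a nonempty set $J$ of pins of one lock, define its *rank* and *mean* by

$$r(J)=\min_{a\in J}|a|,\qquad \mu(J)=\frac{\sum_{a\in J}w_at_a}{W(J)},\qquad\text{where } W(J)=\sum_{a\in J}w_a.$$

**Fact 3.5**
*For sufficiently large $K$, every nonempty $J$ satisfies the following.*

(a) *$|\mu(J)|<K^{r(J)+1}$. If $r(J)\ge1$, then also $|\mu(J)|>K^{r(J)-1}$.*

(b) *If $h\in J$, then $\mu(J)>0$.*

(c) *If $a\notin J$, then $\mu(J)\ne t_a$.*

Proof: The numerator of $\mu(J)$ is $h+1$ times the number of positive indices in $J$, minus the number of negative indices. It does not depend on $K$. It is positive if $J$ contains a positive index, and it is zero only for $J=\{0\}$. The denominator has order $K^{-r(J)}$. This proves (a), (b), and (c) for $a=0$.

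For $a\ne0$, the equation $\mu(J)=t_a$ can hold identically in $K$ only if $J\subseteq\{a,-a\}$. If $a\notin J$, this would give $\mu(J)=-t_a$. So (c) fails for only finitely many $K$. □

Fix such a $K$. For pin $a$ of lock $i$ in block $k$, take

$$\ell_{i,a}=z_i+\varepsilon^3t_a\phi_k(z),\qquad \kappa_{i,a}=\varepsilon^{-4}w_a. \tag{3-4}$$

As before, $J_i$ is the set of nonbasic pins of lock $i$. The rank and mean of a closed lock are those of $J_i$.

**Fact 3.6**
*For sufficiently small $\varepsilon>0$ and every $N$, each nonbasic pin has nonzero correlation. A basic pin $a$ of lock $i$ has the following sign and order of magnitude.*

| Lock $i$ | Sign | Magnitude |
|---|---|---|
| open | natural | $\Theta(1)$ |
| closed, in the leading block | natural | $\Theta(\varepsilon^4)$ |
| closed, above the leading block | $(-1)^c\operatorname{sgn}(t_a-\mu(J_i))$ | $\Theta(\varepsilon^3)$ |

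*The implied constants may depend on $n,\theta,K$, but not on $\varepsilon$.*

Proof: For a closed lock, abbreviate $\mu_i=\mu(J_i)$ and $W_i=W(J_i)$, and put $V_i=\sum_{a\in J_i}w_a(t_a-\mu_i)^2$. Then

$$\sum_{a\in J_i}\kappa_{i,a}\ell_{i,a}^2=\varepsilon^{-4}W_i\,(z_i+\varepsilon^3\mu_i\phi_k)^2+\varepsilon^2V_i\phi_k^2.$$

Set $\tilde\lambda_i=\varepsilon^{-4}W_i(\tilde z_i+\varepsilon^3\mu_i\phi_k(\tilde z))$. With $k$ denoting the block of $i$, the conditions defining $\tilde z$ become

$$\tfrac12\nabla Q(\tilde z)+\sum_{i\in D}\Big(\tilde\lambda_i\,(e_i+\varepsilon^3\mu_i\nabla\phi_k)+\varepsilon^2V_i\,\phi_k(\tilde z)\nabla\phi_k\Big)=0,$$

$$\tilde z_i+\varepsilon^3\mu_i\phi_k(\tilde z)=\varepsilon^4\tilde\lambda_i/W_i\qquad(i\in D).$$

This is an $O(\varepsilon^2)$ perturbation of the nonsingular linear system for $(z(D),\lambda(D))$. Hence $\tilde z=z(D)+O(\varepsilon^2)$ and $\tilde\lambda=\lambda(D)+O(\varepsilon^2)$. Together with (3-2), this gives the first row of the table.

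For a closed lock we have

$$\ell_{i,a}(\tilde z)=\varepsilon^4\tilde\lambda_i/W_i+\varepsilon^3(t_a-\mu_i)\,\phi_k(\tilde z). \tag{3-5}$$

In the leading block, Fact 3.1(b) gives $\phi_k(\tilde z)=O(\varepsilon^2)$, so the first term dominates. Above the leading block, the second term dominates unless $t_a=\mu_i$. By Fact 3.5(c) that exception does not occur for a basic pin. For a nonbasic pin it leaves the nonzero first term. All assertions now follow from (3-2) and Fact 3.1. □

In particular, (H) holds. Exactly one signed copy of each nonbasic column is eligible, so random selection chooses a pin uniformly from $N$.

**Theorem 3.7**
*For every $n\ge1$ there is a square system of order $m=2n(8n+1)$ on which the split version with uniformly random selection makes at least $3^n-1$ selections, with probability at least $1-m(3/4)^n$.*

Proof: Use (3-4) with $\varepsilon$ sufficiently small. Call an iteration *premature* if it selects the only nonbasic pin of a pending lock other than the leader, and every other pin of that lock has the natural sign.

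*Step 1: An iteration that is not premature is either an advance, or changes no digit and drops no pin of a settled lock.*

Fact 3.3 leaves one case to check. The selected pin $s$ is the only nonbasic pin of a pending lock $i$ above the leading block, and some other pin of lock $i$ has the opposite of the natural sign.

Consider the segment from $x(N)$ to $x(N\setminus\{s\})$. That other pin starts with magnitude $\Theta(\varepsilon^3)$. It ends with the natural sign and magnitude $\Theta(1)$. It therefore reaches zero after a fraction $O(\varepsilon^3)$ of the segment.

The leading block is the same at both ends. Every basic pin outside lock $i$ thus falls in the same row of the table at both ends, and cannot reach zero before a fraction $\Omega(1)$ of the segment. The first pass drops pins of lock $i$ only, and Fact 3.3(a) applies.

It now suffices to bound the probability that a premature iteration occurs. Consider the first one, and let it select from lock $i$ in block $k$. Its *waiting period* begins just after the most recent advance in a block $\ge k$, or at the start of the run if there was none. Throughout this period, lock $i$ is pending, lies above the leading block, and has a constant natural sign.

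*Step 2: Lock $i$ has rank $0$ at some state of the waiting period, and rank $h$ at its end.*

At the end only one pin is nonbasic. If the rank were less than $h$, pins $h$ and $-h$ would be basic with opposite signs. So the final rank is $h$, and pin $0$ is basic with the natural sign.

At the start of the run, every lock has rank $0$. If the period instead begins with an advance, then by Fact 3.3(b), pin $0$ was either nonbasic before that advance or had the opposite sign. In the first case it is still nonbasic after the advance. In the second, Fact 2.1(b) shows that it must be nonbasic at some state of the period.

Define the *climb* to run from the last state of rank $0$ in the period to the first later state of rank $h$. Call a selection *critical* for lock $i$ if it chooses a nonbasic pin that is the unique minimizer of $|a|$ in $J_i$.

*Step 3: The climb contains at least $h$ critical selections and at most one advance.*

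Only a critical selection can increase the rank. By Step 1, such a selection does not change the count. Suppose it raised the rank from $r$ to $r'\ge r+2$. Pins $\pm(r+1)$ would be basic both before and after. By Fact 3.5(a), the old and new means would satisfy

$$|\mu|<K^{r+1}<|\mu'|.$$

One of these two pins would change sign, contrary to Fact 2.1(b). The rank therefore rises by at most one at a time, and $h$ critical selections are needed.

Now consider an advance during the climb. Both before and after it, the rank lies between $1$ and $h-1$, so both means are less than $t_h$. The advance reverses $(-1)^c$. Pin $h$ cannot be basic both before and after, since its sign would change. It is not the incoming pin, so it is nonbasic afterwards.

By Fact 3.5(b), the mean is then positive. Hence, just after the advance, pin $0$ has sign $-(-1)^c$, where $c$ is the new count. Two consecutive advances would give pin $0$ opposite signs. This is impossible, because pin $0$ stays basic after the first iteration of the climb.

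*Step 4: The probability of such a climb is small.*

By Step 3, at least $h/2$ critical selections for lock $i$ are made while the count has a single value $c$. During that time no pin of the leader is dropped. The leader is still closed at the last of these selections. Some particular pin of the leader has therefore been nonbasic and unselected ever since the count reached $c$.

Fix $c$, the lock $i$, and this pin. At any state, at most one pin is critical for lock $i$. Condition on the past and on the next selection being either the fixed pin or a critical pin. It is then the fixed pin with probability at least $1/2$. The probability that $h/2$ critical selections come first is at most $2^{-h/2}=4^{-n}$.

There are fewer than $3^n$ values of $c$ to consider, $2n$ locks, and $2h+1$ pins in the leader. A premature iteration thus has probability at most

$$3^n\cdot2n(2h+1)\cdot4^{-n}=m(3/4)^n.$$

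If none occurs, Step 1 shows that the run contains $3^n-1$ advances. □

### 3.5 Discussion

The bounds transfer to Wolfe's method for the point of least norm in a convex hull. We use the form of that method which deletes every point whose weight reaches zero. Its *linopt* rule inserts the point $P$ minimizing $w^TP$, where $w$ is the current iterate. Its *random* rule chooses uniformly among the points with $w^TP<w^Tw$.

**Corollary 3.8**
*Consider Wolfe's method, started at the input point of least norm, on $\nu=2m+1$ points consisting of the center and vertices of an affine image of a cross-polytope in $\Re^m$. For every $m$, the linopt rule can require $2^m-1$ insertions. For infinitely many $m$, the random rule can require $2^{\Omega(\sqrt\nu)}$ insertions, with probability tending to one.*

Proof: Given a square system, take the points $-b$ and $\pm RA_j-b$, with $R$ large. Then $-b$ has the least norm. Minimizing the norm over the affine hull of $-b$ and some other points is the least-squares problem for the corresponding signed columns. The weight of $-b$ is $1-O(1/R)$, so this point is never deleted. We have $w=-u$ and

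$$w^T(\pm RA_j-b)=w^Tw\mp RA_j^Tu.$$

The eligible points, their ordering and the deletions are thus those of the split version. Apply Theorems 2.3 and 3.7. □

The closest earlier results are those of Disser and Mosis [2]. Their Lawson–Hanson example makes $2^n+n+1$ insertions with $n+3$ rows and $2n+2$ columns. Theorem 2.3 obtains the same rate of growth within the much smaller class of split linear equations, and is exactly optimal in that class.

Their bound for the random rule is inherited from the Random-Edge bound of Friedmann, Hansen and Zwick [3]. They also list an exponent of $1/2$, up to logarithmic factors, for a different rule that follows one random ordering fixed in advance. Our improvement concerns a fresh uniform choice at every iteration. It implies nothing about Random-Edge for the simplex method, since our iterations may drop many columns.

Several ideas used here have precedents. Theorem 2.3 uses Murty's matrix [9], and its repetition of a smaller run with reversed signs resembles the Lasso path construction of Mairal and Yu [8]. The plan of making a random rule follow a counter, by means of delay devices that are repeatedly reset, comes from [3]. Hansen and Zwick [5] obtain a bound of $2^{\Omega(\sqrt{n\log n})}$ for Random-Edge on abstract orientations of the $n$-cube. In our construction the delays arise from least-squares weights passing through zero.

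On the positive side, Fujishige, Kitahara and Végh [4] bound the Lawson–Hanson iteration count by a polynomial in the dimensions, the matrix norm and a circuit imbalance measure. Our examples have widely varying scales and do not conflict with that bound.

Finally, when all variables are free and no weight vanishes, the direct version with the correlation rule is orthogonal matching pursuit [10]. Corollary 2.5 therefore separates that method exponentially from the Lawson–Hanson algorithm on the same unit columns taken with both signs.

## 4 Summary and Conclusions

Section 2 showed that the direct treatment of free variables and the splitting of those variables give different algorithms. With one free variable, either can be exponentially faster than the other. On square systems, the exact worst case of the split version under the Lawson–Hanson rule is $2^m-1$ selections, and under the two-variable rule it is $\Theta(2^m)$.

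Section 3 showed that exponential runs occur on an open set of square systems for every denominator in the range (3-3). Uniformly random selection can take $2^{\Omega(\sqrt m)}$ selections. The direct version solves each of these square systems with $m$ selections.

**Future Work**

Our lower bounds apply to the rules named, and do not assert that every rule is slow. For random selection, a gap remains between $2^{\Omega(\sqrt m)}$ and the upper bound $2^m-1$. The square root arises because each of the $2n$ counter variables has its own lock of size proportional to $n$. Locks that share pins might give a larger exponent.

The matrix of Theorem 2.3 has integer entries of $O(m)$ bits. The other constructions use sufficiently small or large real parameters, whose encoding lengths we have not estimated. It would also be useful to measure how much splitting costs on practical problems with many free variables.
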